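# The Nash Welfare Cost of Exceeding 1/4-EF1 Under Independence System Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the allocation of indivisible items to agents with additive valuations, where all bundles must belong to a common independence system and items may stay unallocated. Wang, Chen and Nong showed that a maximum Nash social welfare (Max-NSW) allocation is $1/4$-EF1 in this model, and that $1/4$ is tight. We ask how much Nash social welfare must be given up to obtain $\alpha$-EF1 for a larger $\alpha$.

For every $\alpha\in[1/4,1]$ and $\varepsilon>0$, we construct an instance in which no $\alpha$-EF1 allocation retains more than a $\beta(\alpha)+\varepsilon$ fraction of the optimum, although every agent values every item at $1$. The curve $\beta$ has three explicit pieces, and equals $(4\alpha)^{-(2-\sqrt3)}$ on $[1/4,1/2]$. For $1/4\le\alpha\le3/10$ the bound is exact: every instance has an $\alpha$-EF1 allocation retaining a $\beta(\alpha)$ fraction. On all of $[1/4,1]$, it is attained in the limit where items become small and the number of agents is fixed. With large items it is not attainable at $\alpha=1/2$. Under partition matroids, we show that exceeding $1/2$-EF1 can force a loss linear in $\alpha-1/2$.

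## 1 Introduction

When indivisible items are divided without constraints, additive agents need not choose between fairness and efficiency. An allocation maximizing the Nash social welfare (NSW), the geometric mean of the utilities, is envy-free up to one item (EF1) [3]. Constraints on the bundles break this agreement. Wang, Chen and Nong [12] proved that a Max-NSW allocation is $1/2$-EF1 under a matroid and $1/4$-EF1 under an independence system, and that both ratios are tight.

Tightness shows that the ratio $1/4$ cannot be raised while the welfare stays exactly optimal. It does not say whether raising it is expensive. Let $\beta^*(\alpha)$ be the largest number such that every instance with additive valuations and an independence system has an $\alpha$-EF1 allocation retaining a $\beta^*(\alpha)$ fraction of the maximum NSW. Then $\beta^*(1/4)=1$ by [12], and $\beta^*(1)\ge1/2$ by Barman and Suzuki [1]. This paper studies the values in between.

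### 1.1 Our Contribution

Throughout, $\ell=\ln(4\alpha)$ and $D=\ln(1/\alpha)$. Define $\beta(\alpha)=e^{-\lambda}$, where

$$
\lambda=\begin{cases}
(2-\sqrt3)\,\ell, & 1/4\le\alpha\le 1/2,\\
2D-\sqrt{4D^2-D\ell}, & 1/2\le\alpha\le 1/\sqrt2,\\
\ln(2\alpha), & 1/\sqrt2\le\alpha\le1.
\end{cases}
$$

For example, $\beta(0.3)\approx0.952$, $\beta(0.5)\approx0.831$, $\beta(0.6)\approx0.779$ and $\beta(1)=1/2$. Table 1 collects the results.

**Matroid Constraints. (Section 3)** A four-item example shows that the welfare loss under a partition matroid can be linear in $\alpha-1/2$. We do not claim that its constant is optimal.

**Beyond Matroid Constraints. (Section 4)** Our main construction gives $\beta^*(\alpha)\le\beta(\alpha)$ on $[1/4,1]$ (Theorem 1). It uses identical binary valuations, and it survives if any fixed number of items may be removed in the envy test. Two matching results follow.

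- For $1/4\le\alpha\le3/10$ and arbitrary additive valuations, $\beta^*(\alpha)=(4\alpha)^{-(2-\sqrt3)}$ (Theorem 2). Thus, to first order, improving the ratio $1/4$ by one percent costs $2-\sqrt3\approx0.268$ percent of the NSW in the worst case.
- For every $\alpha\in[1/4,1]$, the pair $(\alpha,\beta(\alpha))$ is attained up to an arbitrarily small error once items are small enough relative to the number of agents (Theorem 3).

Some restriction is necessary in these two statements, because $\beta^*(1/2)<\beta(1/2)$ (Lemma 7).

**Table 1.** Fraction of the maximum NSW compatible with $\alpha$-EF1 for additive valuations. LB is a guarantee and UB is an impossibility.

| Constraints | Range of $\alpha$ | LB | UB |
|---|---|---|---|
| Partition matroids | $(1/2,1]$ | $1/2$ [1] | $\sqrt{\frac{4\alpha+2}{6\alpha+1}}$ (Lemma 2) |
| Independence systems | $[1/4,3/10]$ | $\beta(\alpha)$ (Thm. 2) | $\beta(\alpha)$ (Thm. 1) |
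| Independence systems | $(3/10,1/2]$ | $\frac1{1+\alpha}$ [7] | $\beta(\alpha)$ (Thm. 1) |
| Independence systems | $(1/2,1]$ | $1/2$ [1] | $\beta(\alpha)$ (Thm. 1) |
| Independence systems, small-item limit | $[1/4,1]$ | $\beta(\alpha)$ (Thm. 3) | $\beta(\alpha)$ (Thm. 1) |

### 1.2 Related Work

Wu et al. [13] first obtained the tight ratio $1/4$ for Max-NSW, under budget constraints. Wang et al. [12] extended it to independence systems. The ratio $1/2$ for matroids was also found by Cookson et al. [5]. Our construction develops the two-agent examples of [12, 13] into instances with many agents and a whole distribution of bundle sizes.

Caragiannis et al. [2] showed how discarding items from a Max-NSW allocation buys envy-freeness up to any item (EFX). For subadditive valuations, Feldman et al. [7] obtained $\alpha$-EFX with a $1/(1+\alpha)$ fraction of the NSW for $\alpha\le1/2$. Barman and Suzuki [1] obtained EF1 with a $1/2$ fraction, and proved this tight for subadditive valuations. Both guarantees transfer to our model, by valuing each set at its best independent subset. The impossibility result of [7] concerns EFX without constraints, where EF1 costs nothing, so it gives no bound for our problem.

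More recently, Lim and Teh [9] gave algorithms for feasible EF1 with a constant fraction of the NSW under hereditary constraints. The papers [4, 10] study the conflict between exact or approximate EF1 and Pareto optimality for non-additive valuations. We know of no earlier determination of $\beta^*(\alpha)$ for any $1/4<\alpha<1$.

Our proofs borrow three standard tools. The first is a random threshold that equalizes two kinds of cost, as in ski rental [8]. The second is the dual of the assignment problem [11]; related multiplicative potentials for NSW matchings appear in [6]. The third is Topkis's lattice argument for monotone minimizers [14].

## 2 Preliminaries

An instance has agents $N=\{1,\dots,n\}$, a finite item set $M$, nonnegative additive valuations $v_i$, and an independence system $\mathcal F\subseteq2^M$.

### 2.1 Independence Systems and Matroids

A family $\mathcal F$ is an *independence system* if it contains $\emptyset$ and is closed under taking subsets. In a *partition matroid*, the items are divided into categories, and a set is independent if it respects a capacity in each category. An *allocation* $X=(X_1,\dots,X_n)$ consists of disjoint members of $\mathcal F$. As in [12], it need not cover $M$.

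### 2.2 Fairness and Efficiency Criteria

**Definition 1 ($\alpha$-EF$k$).** An allocation $X$ is $\alpha$-EF$k$ if for all $i,j$ there is $Z\subseteq X_j$ with $|Z|\le k$ and $v_i(X_i)\ge\alpha\, v_i(X_j\setminus Z)$. We write $\alpha$-EF when $k=0$.

Let $\bar v_i(S)=v_i(S)-\max_{g\in S}v_i(g)$, with $\bar v_i(\emptyset)=0$. This function is monotone in $S$, and $\alpha$-EF1 means that $v_i(X_i)\ge\alpha\bar v_i(X_j)$ for all $i,j$.

**Definition 2 (NSW).** Let $\mathrm{NSW}(X)=(\prod_i v_i(X_i))^{1/n}$. Its maximum over all allocations is $\mathrm{OPT}$, and $A^*$ denotes a maximizer.

If $\mathrm{OPT}=0$, the empty allocation meets all our guarantees. We therefore assume $\mathrm{OPT}>0$.

**Definition 3 (Small Items).** An instance is *$\delta$-small* if $v_i(g)\le\delta\max_{S\in\mathcal F}v_i(S)$ for every agent $i$ and item $g$.

### 2.3 A Random Threshold

One distribution drives both the construction and the guarantees. For $1/4<\alpha<1/\sqrt2$, put

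$$
w=\min\{\ell,D\},\qquad z=2-\sqrt{4-\ell/w},\qquad x_0=\frac{\ell-w}2,\qquad x_1=\frac{\ell-wz^2}2 .
$$

Since $1\le\ell/w<3$, we have $2-\sqrt3\le z<1$ and $\ell=wz(4-z)$. Consequently

$$
\lambda=wz,\qquad x_0=\max\{0,\ln2\alpha\},\qquad x_1=(2-z)\lambda\le\min\{D,\ell/2\}.
$$

Let $\xi\in[x_0,x_1]$ be a random variable with distribution function

$$\pi(x)=z\sqrt{w/(\ell-2x)}\qquad(x_0\le x\le x_1).$$

It has an atom of mass $z$ at $x_0$, and $\pi(x)=1$ for $x\ge x_1$.

**Lemma 1.** *The following hold.*

*(a) $(\ell-2x_0)z=\lambda$, and $(\ell-2x)\pi'(x)=\pi(x)$ on $(x_0,x_1)$.*

*(b) $\mathbb E[\xi]=\lambda$.*

*(c) $x+\int_x^{x_1}(\ell-t-x)\pi'(t)\,dt=x_1$ for all $x\in[x_0,x_1]$.*

*Proof.* Part (a) is a direct calculation. For (b), $\mathbb E[\xi]=x_1-\int_{x_0}^{x_1}\pi=wz(2-z)-wz(1-z)=wz$. In (c), equality holds at $x_1$, and the left side has derivative $1-(\ell-2x)\pi'(x)-(1-\pi(x))=0$. ∎

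## 3 Matroid Constraints

We begin with a small example. It displays the two ways of reducing envy: discarding items from the envied bundle, and handing part of that bundle to the envious agent.

**Lemma 2.** *For $1/2<\alpha\le1$ and $\varepsilon>0$, there is a two-agent instance with a partition matroid in which every $\alpha$-EF1 allocation has NSW at most $\big(\sqrt{(4\alpha+2)/(6\alpha+1)}+\varepsilon\big)\mathrm{OPT}$.*

*Proof.* The categories are $\{a,a'\}$ with capacity $1$ and $\{b,b'\}$ with capacity $2$. Choose $1/(2\alpha)<m<1$ and put $d=(1-m)/(1+m)$. Agent 1 values $a,a'$ at $1$ each and $b,b'$ at $m$ each. Agent 2 values $a,a'$ at $d$ each and $b,b'$ at $1$ each.

The allocation $(\{a\},\{a',b,b'\})$ has utility product $2+d$. However, if agent 2 holds three items, then $v_1(X_1)\le1<2\alpha m=\alpha\bar v_1(X_2)$, so $\alpha$-EF1 fails.

In all other allocations the product is at most $2$. Indeed, according as agent 2 holds two, one or none of $b,b'$, it is at most $2$, $(1+m)(1+d)=2$, or $(1+2m)d\le1$. Finally, $2/(2+d)\to(4\alpha+2)/(6\alpha+1)$ as $m\to1/(2\alpha)$. ∎

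At $\alpha=1/2+t$, the bound equals $1-t/4+O(t^2)$.

## 4 Beyond Matroid Constraints

We first give the negative result, and then match it in two settings.

### 4.1 A Worst Instance

The items will be divided into $n$ blocks, and a set will be independent exactly when it lies in one block. We start with a divisible version.

Given block sizes $V_1,\dots,V_n$, a *division* gives each agent $i$ an amount $u_i\ge0$ from a single block, with at most $V_j$ taken from block $j$ in total. It is *$\alpha$-balanced* if $\min_i u_i\ge\alpha\max_i u_i$.

**Lemma 3.** *Let $1/4<\alpha\le1$. For all sufficiently large $n$, there are positive sizes with $\max_jV_j=1$ such that every $\alpha$-balanced division satisfies $\prod_i u_i\le4\,\beta(\alpha)^n\prod_jV_j$.*

*Proof.* We use *large* blocks of size $1$ and at least one *small* block, each of size at most $1/2$. Let $\tau=\min_iu_i$, and assume $\tau>0$. Then $\tau\le1/2$. Otherwise, no small block is used and each large block serves at most one agent, which leaves some agent unserved.

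*Case 1.* $\alpha\ge1/\sqrt2$. Take one small block, of size $1/2$. Then $\prod_i u_i\le\frac12(2\alpha)^{-(n-1)}=2\alpha\,\beta(\alpha)^n\prod_jV_j$.

*Case 2.* $\alpha<1/\sqrt2$. Put $\rho=1/(2-z)$. Let $\mu$ be the measure with density $\rho\pi'$ on $(x_0,x_1)$. Its total mass is $\rho(1-z)=1-\rho$. Let $s=\lfloor(1-\rho)n\rfloor$, which is positive for large $n$. For $r=1,\dots,s$, choose $t_r\in[x_0,x_1]$ with $\mu((t_r,x_1))=r/n$.

Take $n-s$ large blocks and $s$ small blocks, the $r$-th of size $\alpha e^{-t_r}$. These sizes are at most $\alpha e^{-x_0}\le1/2$.

Let $x$ be the point of $[x_0,x_1]$ nearest to $\ln(\alpha/\tau)$. We record two facts.

- *Every $u_i$ is at most $e^{-x}$.* If $x\le\ln(\alpha/\tau)$, this follows from $u_i\le\tau/\alpha$. Otherwise $\ln(\alpha/\tau)<x_0$, and $\tau\le1/2$ forces $x=x_0=0$.
- *A small block with $t_r>x$ is unused.* In this case $x<x_1$, so $\tau\ge\alpha e^{-x}>\alpha e^{-t_r}$.

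Give agent $i$ the score $\ln(4u_i)-x$, and add up the scores block by block. Recall that $0\le x\le\ell/2\le\ln2$.

A large block has total score at most $2\ln2-2x$. This is clear if it is unused, and follows from $u_i\le e^{-x}$ if it has one user. With $m\ge2$ users, the AM–GM inequality bounds the total by $m\ln(4/m)-mx\le2\ln2-2x$.

A small block with $t_r\le x$ has total score at most $\ell-t_r-x$, a nonnegative number. With one user, this follows from the size of the block. With several users, their average amount is at most $1/4$, so the total is nonpositive.

On the other hand,

$$\sum_j(\ln(4V_j)-x)=(n-s)(2\ln2-x)+\sum_r(\ell-t_r-x).$$

Subtracting the scores gives

$$
\sum_j\ln V_j-\sum_i\ln u_i\ \ge\ (n-s)x+\sum_{r:\,t_r>x}(\ell-t_r-x).\tag{1}
$$

The function $t\mapsto\ell-t-x$ is decreasing and lies in $[0,\ell]$ on $[x,x_1]$. The points $t_r>x$ are the left endpoints of consecutive intervals of $\mu$-mass $1/n$. These intervals cover $(x,x_1)$ except for a part of mass at most $1/n$. Using $n-s\ge\rho n$ and Lemma 1(c), the right side of (1) is therefore at least

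$$
\rho n\Big(x+\int_x^{x_1}(\ell-t-x)\pi'(t)\,dt\Big)-\ell=\rho nx_1-\ell=n\lambda-\ell .
$$

Since $e^{\ell}\le4$, the lemma follows. ∎

**Theorem 1.** *Let $1/4\le\alpha\le1$ and $\varepsilon>0$. There is an $n$ such that, for every $k\ge0$ and $\delta>0$, some $\delta$-small instance with $n$ agents has the following properties. All agents value all items at $1$, and every $\alpha$-EF$k$ allocation $X$ satisfies*

$$\mathrm{NSW}(X)\le(\beta(\alpha)+\varepsilon)\,\mathrm{OPT}.$$

*Proof.* The case $\alpha=1/4$ is trivial. Otherwise, take $n$ and the sizes $V_j$ from Lemma 3, with $4^{1/n}\beta(\alpha)<\beta(\alpha)+\varepsilon$. For an integer $K\ge1/\delta$, let block $j$ contain $\lceil KV_j\rceil$ items of value $1$. The instance is $\delta$-small, and $\mathrm{OPT}\ge K(\prod_jV_j)^{1/n}$.

Suppose that for infinitely many $K$ some $\alpha$-EF$k$ allocation violates the bound. Pass to a subsequence on which each agent uses a fixed block and each $|X_i|/K$ converges. Because $|X_i|\ge\alpha(|X_j|-k)$, the limits form an $\alpha$-balanced division. Its geometric mean is at least $(\beta(\alpha)+\varepsilon)(\prod_jV_j)^{1/n}$, contradicting Lemma 3. ∎

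### 4.2 General Additive Valuations

In this subsection $1/4\le\alpha\le3/10$. Hence $\ell<0.183$, $z=2-\sqrt3$, $x_0=0$ and $x_1=(1-2z)\ell$.

Remove from each $A_j^*$ the items that $j$ values at zero, and scale the valuations so that $v_j(A_j^*)=1$. An agent $i\ne j$ could abandon her bundle and take any $T\subseteq A_j^*$. Optimality therefore gives

$$
v_i(T)\,(1-v_j(T))\le1\qquad(T\subseteq A_j^*,\ i\neq j).\tag{2}
$$

We recall the halving argument of [12, 13].

**Observation 1.** *For $i\ne j$ there is $T\subseteq A_j^*$ with $v_j(T)\le1/2$ and $v_i(T)\ge\bar v_i(A_j^*)/2$. In particular, $\bar v_i(A_j^*)\le4$.*

To see this, sort $A_j^*$ by decreasing $v_j$, set the first item aside, and deal the others alternately into two sets. Each set is worth at most $1/2$ to $j$. Let $T$ be the one that $i$ prefers. The last claim follows from (2).

This settles $\alpha=1/4$, so assume $\alpha>1/4$. An exact constant needs a sharper way to split a bundle.

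**Lemma 4.** *Let $i\ne j$, $S\subseteq A_j^*$, $P=v_j(S)$ and $\bar v_i(S)>3$. There are an item $g\in S$, with $p=v_j(g)<P$, and a set $T\subseteq S$ such that $|v_j(T)-1/2|\le p/2$ and*

$$
v_i(T)(1-v_j(T))\ \ge\ \bar v_i(S)\,\frac{1-p^2}{4(P-p)}.\tag{3}
$$

*Proof.* The set $S$ has at least two items, and $P>1/2$ by (2). Order $S$ by non-increasing $v_i/v_j$. Let $g$ be the first item at which the cumulative $v_j$-value exceeds $1/2$. Let $U$ and $W$ be the sets of items before and after $g$.

Put $s=v_j(U)\le1/2$, $t=1-s-p<1/2$ and $d=v_i(g)/p$. Then

$$
v_i(U)\ge ds,\qquad v_i(W)\le d(P-s-p)\le dt,\qquad \bar v_i(S)\le v_i(U)+v_i(W).
$$

It suffices to find $T$ with $|v_j(T)-1/2|\le p/2$ and $\bar v_i(S)\le v_i(T)(P-p)/v_j(T)$. Indeed, the first condition gives $v_j(T)(1-v_j(T))\ge(1-p^2)/4$, and (3) follows.

*Case 1.* $s\ge t$. Then $s\ge(1-p)/2>0$. Take $T=U$. Since $d\le v_i(U)/s$, we get $\bar v_i(S)\le v_i(U)(P-p)/s$.

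*Case 2.* $s<t$. Take $T=U\cup\{g\}$, so that $1/2<v_j(T)=1-t<(1+p)/2$. By (2), $v_i(T)\le1/t$ and $v_i(U)\le1/(p+t)$.

We claim that $v_i(W)>v_i(g)$. Suppose not. If $t\ge1/3$, then $\bar v_i(S)\le v_i(T)\le3$, a contradiction. If $t<1/3$, then $s<1/3$ and $p>t$, so

$$
\bar v_i(S)\le v_i(U)+\frac tp\Big(\frac1t-v_i(U)\Big)\le\frac1p\Big(1+\frac{p-t}{p+t}\Big)=\frac2{1-s}<3,
$$

again a contradiction.

The claim implies $P-s-2p>0$. As $d\le v_i(T)/(s+p)$, we conclude that

$$\bar v_i(S)\le v_i(T)+d(P-s-2p)\le v_i(T)\frac{P-p}{s+p}.\qquad∎$$

**Lemma 5.** *Let $i\ne j$ and $S\subseteq A_j^*$.*

*(a) If $v_j(S)\le3/4$, then $\bar v_i(S)\le3$.*

*(b) Suppose $\bar v_i(S)>1/\alpha$. Let $q$ be the least $v_j$-value of an item of $S$, and put $a=-\ln v_j(S)$ and $a'=-\ln(v_j(S)-q)$. Then $a'\le4\ell/3$, and some $T\subseteq S$ satisfies*

$$
\frac25<v_j(T)<\frac35,\qquad v_i(T)>\frac1{2\alpha},\qquad -\ln\big[v_i(T)(1-v_j(T))\big]\le\ell-a'+(a'-a)^2 .
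$$

*Proof.* We have $P-p\le P(1-p^2)$. So if $\bar v_i(S)>3$, then (2) and (3) give $\bar v_i(S)\le4P$. This proves (a).

For (b), note that $1/\alpha>3$, and take $T$ from Lemma 4. Write $\Pi=v_i(T)(1-v_j(T))\le1$. Since $P\le1$, inequality (3) gives $\Pi>(1+p)/(4\alpha)$. Hence $p<4\alpha-1\le1/5$, which gives the bounds on $v_j(T)$. Also $v_i(T)\ge2\Pi/(1+p)>1/(2\alpha)$.

The function $p\mapsto(P-p)/(1-p^2)$ is decreasing on $[0,1)$, and $q\le p$. Therefore

$$1\ge\Pi>\frac{1-q^2}{4\alpha(P-q)}.$$

Comparing derivatives shows that $-\ln(1-q^2)\le\ln^2(1-q)$. Moreover, $-\ln(1-q)\le a'-a$. This proves the bound on $-\ln\Pi$.

The last display also gives $P-q>4/5$, so $a'<1/4$. Finally, $0\le-\ln\Pi\le\ell-a'+a'^2\le\ell-3a'/4$. ∎

Items are discarded whole, so we need to round $\xi$ to an arbitrary grid.

**Lemma 6.** *Let $0=a_0<\dots<a_m$. For $r<m$, let $\pi_r$ be the average of $\pi$ over $[a_r,a_{r+1}]$, and let $\pi_m=1$. Let $R\in\{0,\dots,m\}$ satisfy $\Pr[R\le r]=\pi_r$. Then:*

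*(a) $\mathbb E[a_R]\le\lambda$, and almost surely $R=0$ or $a_{R-1}<x_1$.*

*(b) If $r<m$ and $a_{r+1}\le4\ell/3$, then*

$$\mathbb E\Big[\big(\ell-a_{r+1}+(a_{r+1}-a_r)^2-a_R\big)\mathbf 1_{R\le r}\Big]\le\lambda.$$

*Proof.* For every $r$,

$$\mathbb E[(a_r-a_R)^+]=\sum_{s<r}(a_{s+1}-a_s)\pi_s=\int_0^{a_r}\pi.$$

Taking $r=m$ gives $\mathbb E[a_R]=\mathbb E[\min\{\xi,a_m\}]\le\lambda$. Also, $\pi_r=1$ whenever $a_r\ge x_1$. This proves (a).

For (b), measure all lengths in units of $\ell$. Write $a=a_r/\ell$, $a'=a_{r+1}/\ell$ and $\Delta=a'-a$. The number $x_1$ becomes $\hat x=1-2z=(1-z^2)/2$. Define $J(x)=z-\ell^{-1}\int_0^{\ell x}\pi$. Explicitly,

$$J(x)=z\sqrt{1-2x}\quad(x\le\hat x),\qquad J(x)=2z-x\quad(x\ge\hat x).$$

We have $\Delta\pi_r=J(a)-J(a')$. By the first display of the proof, (b) is equivalent to

$$
(1-2a'+\ell\Delta^2)\,\pi_r\le J(a').\tag{4}
$$

Note that $a'-\hat x\le4/3-\hat x<1$.

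*Case 1.* $a'\le\hat x$. Put $u=\sqrt{1-2a}$ and $u'=\sqrt{1-2a'}$. Then $\pi_r=2z/(u+u')$, and (4) reduces to $\ell\Delta\le u'/(u+u')$. The right side is at least $z/(1+z)>0.2>\ell\Delta$.

*Case 2.* $a\ge\hat x$. Here $\pi_r=1$, and (4) reads $\ell\Delta^2\le a'-\hat x$. This holds because $\Delta\le a'-\hat x<1$.

*Case 3.* $a<\hat x<a'$. Put $h=a'-\hat x\in(0,1)$ and $y=\sqrt{1-2a}-z\in(0,1-z]$. Then

$$\Delta=h+zy+y^2/2,\qquad\Delta\pi_r=h+zy,\qquad J(a')=z^2-h,\qquad1-2a'=z^2-2h.$$

After multiplication by $\Delta$, inequality (4) becomes

$$h^2+hy(z-y/2)+z^2y^2/2\ \ge\ \ell\Delta^2(h+zy).$$

It therefore suffices to prove, on $[0,1]\times[0,0.74]$, that

$$h^2-0.1hy+0.035y^2\ \ge\ 0.183\,(h+0.64y)^2(h+0.27y).$$

The two sides are homogeneous of degrees $2$ and $3$, so only the edges $h=1$ and $y=0.74$ need checking. For $h=1$, the left side exceeds $0.9$ and the right side is below $0.5$. For $y=0.74$, expand and use $h^3\le h^2$. The difference of the two sides is at least $0.6h^2-0.15h+0.01$, whose discriminant is negative. ∎

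**Theorem 2.** *Let $1/4\le\alpha\le3/10$. Every instance with additive valuations and an independence system has an $\alpha$-EF1 allocation $X$ with*

$$\mathrm{NSW}(X)\ge(4\alpha)^{-(2-\sqrt3)}\,\mathrm{OPT}.$$

*Proof.* Draw an edge $ij$ from $i$ to $j$ whenever $\bar v_i(A_j^*)>1/\alpha$. In that case, call $i$ *poor* and $j$ *rich*. We first show that

$$
\bar v_j(A_k^*)\le4\alpha\qquad\text{for every rich }j\text{ and every }k.\tag{5}
$$

This is trivial for $k=j$. Let $ij$ be an edge. If $k=i$, swapping the two bundles shows that $v_j(A_i^*)<\alpha$. Otherwise, give $A_j^*$ to $i$, and let $j$ take from $k$ the set of Observation 1. Optimality gives $\frac1\alpha\cdot\frac{\bar v_j(A_k^*)}2\cdot\frac12\le1$, which is (5). Since $4\alpha<1/\alpha$, no agent is both poor and rich.

*The allocation.* For a rich agent $j$, let $S_{j,r}$ be $A_j^*$ without its $r$ items of least $v_j$-value, for $0\le r<|A_j^*|$. Let $a_{j,r}=-\ln v_j(S_{j,r})$, and let $\pi_{j,r}$ be the probabilities that Lemma 6 assigns to this grid.

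For an edge $ij$, let $r(ij)$ be the largest $r$ with $\bar v_i(S_{j,r})>1/\alpha$. It is not the last index, since the last set is a singleton. Let $T_{ij}\subseteq S_{j,r(ij)}$ be the set from Lemma 5(b), and give the edge the priority $\pi_{j,r(ij)}$. Build a matching $Q$ greedily, in order of non-increasing priority.

Draw one uniform $\omega\in(0,1]$, and set $R_j=\min\{r:\pi_{j,r}\ge\omega\}$ for every rich $j$. Call an edge *active* if its priority is at least $\omega$. Thus $ij$ is active exactly when $R_j\le r(ij)$, that is, when $\bar v_i(S_{j,R_j})>1/\alpha$. Define $X$ as follows.

1. For each active edge $ij\in Q$, let $X_i=T_{ij}$ and $X_j=A_j^*\setminus T_{ij}$.
2. Every other rich agent $j$ receives $S_{j,R_j}$.
3. Every remaining agent $i$ keeps $A_i^*$.

The bundles are disjoint, and each lies in a bundle of $A^*$. Hence $X$ is feasible.

*Fairness.* A rich agent has utility above $2/5$. In Step 1 this follows from Lemma 5(b). In Step 2, each removal keeps at least half of the current value, so Lemma 6(a) gives utility at least $e^{-x_1}/2>2/5$. Since $2/5>4\alpha^2$, inequality (5) shows that she satisfies $\alpha$-EF1.

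A poor agent treated in Step 1 has utility above $1/(2\alpha)\ge4\alpha$. By Observation 1, she also satisfies $\alpha$-EF1.

An agent $i$ treated in Step 3 has utility $1$, so we need $\bar v_i(X_j)\le1/\alpha$ for all $j$. For bundles from Step 1, this follows from Lemma 5(a). For bundles from Step 3, it holds because their holders are not rich.

Suppose it fails for a bundle $X_j$ from Step 2. Then $ij$ is an active edge. By the greedy rule, $i$ or $j$ is covered by an edge of $Q$ of at least the same priority. That edge is active too, so $i$ or $j$ was treated in Step 1, a contradiction.

*Welfare.* Put $c_{ij}=-\ln[v_i(T_{ij})(1-v_j(T_{ij}))]$. Then

$$
-\sum_i\ln v_i(X_i)=\sum_{j\text{ rich}}a_{j,R_j}+\sum_{ij\in Q}(c_{ij}-a_{j,R_j})\,\mathbf 1_{R_j\le r(ij)} .
$$

By Lemmas 5(b) and 6, every summand has expectation at most $\lambda$. There is one summand for each rich agent and at most one for each poor agent. Hence the expectation is at most $n\lambda$, and some $\omega$ gives the desired allocation. ∎

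**Corollary 1.** *For $1/4\le\alpha\le3/10$, $\beta^*(\alpha)=(4\alpha)^{-(2-\sqrt3)}$.*

This equality does not extend to $\alpha=1/2$.

**Lemma 7.** *$\beta^*(1/2)\le\sqrt{2/3}<\beta(1/2)$.*

*Proof.* Take two identical agents and two blocks. One block is a single item of value $1$, and the other has three items of value $1+\varepsilon$ each. Giving one block to each agent yields the product $3(1+\varepsilon)$. No $1/2$-EF1 allocation gives all three items to one agent, so its product is at most $2(1+\varepsilon)^2$. Let $\varepsilon\to0$, and note that $\sqrt{2/3}<0.82<\beta(1/2)$. ∎

### 4.3 Small Items

We now show that Theorem 1 is tight along the whole curve when items are small.

Consider $n$ divisible blocks, where agent $i$ values block $j$ at $V_{ij}\ge0$ and $V_{ii}>0$. A *plan* gives each agent $k$ a fraction $y_k$ of one block $f(k)$, without overusing any block. Agent $i$ values this share at $y_kV_{i,f(k)}$. We write $u_i$ for her value of her own share.

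**Lemma 8.** *For $1/4\le\alpha\le1$, there is an $\alpha$-EF plan with $\prod_iu_i\ge\beta(\alpha)^n\prod_iV_{ii}$ and $u_i\ge\max_jV_{ij}/(4n)$ for all $i$.*

*Proof.* Take a plan maximizing $\prod_iu_i$, and regard its $n$ shares as new blocks. A plan for the new blocks is also a plan for the old ones.

For each old block $j$, agent $i$ values some new block at least $V_{ij}/n$. Indeed, if $j$ is used, it is used entirely, so one of its shares is at least $1/n$. If it is unused, optimality shows that $i$ values her own share at least $V_{ij}$.

We may therefore assume that giving block $i$ to agent $i$ is an optimal plan, provided that we prove the stronger bound $u_i\ge\max_jV_{ij}/4$. Scale so that $V_{ii}=1$, and put $W_{ij}=\ln V_{ij}\in[-\infty,\infty)$.

*Prices.* Consider assignments $f$ that place at most two agents on each block. Let $n_j$ be the number of agents on block $j$. Let $s(f)$ be the number of blocks with $n_j=2$, which is also the number of empty blocks. For $c\in[\ln2,2\ln2]$, define

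$$F(c)=\max_f\Big(\sum_iW_{i,f(i)}-c\,s(f)\Big).$$

Halving a block between its two agents costs $2\ln2$. Optimality of the identity plan thus gives $F(2\ln2)=0$.

This is a bipartite assignment problem with two seats per block, the second seat costing $c$. Linear programming duality gives $F(c)=\min_{q\ge0}G_c(q)$, where

$$
G_c(q)=H(q)+\sum_j(q_j-c)^+,\qquad H(q)=\sum_i\max_j(W_{ij}-q_j)+\sum_jq_j .
$$

By complementary slackness, any optimal $f$ and $q$ satisfy the following. Each $f(i)$ maximizes $W_{ij}-q_j$ over $j$. Moreover, $q_j=0$ if $n_j=0$, $q_j\le c$ if $n_j=1$, and $q_j\ge c$ if $n_j=2$.

The function $H$ is nonnegative, since $W_{ii}=0$. It is unchanged when a constant is added to all coordinates. It is also submodular: $H(q\wedge q')+H(q\vee q')\le H(q)+H(q')$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Hence the nonnegative minimizers of $G_c$ form a compact lattice. Let $q(c)$ be its least element. We claim that

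$$
q(c)\le q(c')\le q(c)+(c'-c)\mathbf 1\qquad(c\le c').\tag{6}
$$

Write $q=q(c)$ and $q'=q(c')$. The function $t\mapsto(t-c)^+-(t-c')^+$ is nondecreasing, so

$$G_c(q\wedge q')+G_{c'}(q\vee q')\le G_c(q)+G_{c'}(q').$$

Thus $q\wedge q'$ minimizes $G_c$, and $q\le q'$.

Next, $q''=q+(c'-c)\mathbf 1$ minimizes $G_{c'}$ among vectors that are at least $(c'-c)\mathbf 1$. In particular, $G_{c'}(q'\vee q'')\ge G_{c'}(q'')$. Submodularity gives $G_{c'}(q'\wedge q'')\le G_{c'}(q')$, so $q'\le q''$. This proves (6).

Since $H\ge0$, we have

$$
F(c)\ge\sum_j(q_j(c)-c)^+.\tag{7}
$$

Applying (7) at $2\ln2$ and then using (6) shows that every price $q_j(c)$ is at most $2\ln2$.

*The plan.* Fix $c$, an optimal $f$, and $q=q(c)$. Give every agent on block $j$ the fraction $\min\{1/n_j,e^{D-q_j}\}$. As $c\ge\ln2$, this fraction lies between $e^{-q_j}$ and $e^{D-q_j}$.

Let $U_i=\max_j(W_{ij}-q_j)$. Then $u_i\ge e^{U_i}\ge\max_jV_{ij}/4$, and agent $i$ values every share at most $e^{U_i+D}$. So the plan is $\alpha$-EF. Its loss $\Lambda=-\sum_i\ln u_i$ equals

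$$
\Lambda=-F(c)+(2\ln2-c)s(f)+\sum_{n_j=1}(q_j-D)^++2\sum_{n_j=2}(q_j-D-\ln2)^+.\tag{8}
$$

It remains to choose $c$ with $\Lambda\le n\lambda$. For $\alpha=1/4$, take $c=2\ln2$ and the identity assignment.

*Case 1.* $\alpha\ge1/\sqrt2$. Take $c=\ln2$, and substitute (7) into (8). A block with one agent contributes at most $\ln2-D=\lambda$. A block with two agents contributes at most

$$2\ln2-q_j+2(q_j-D-\ln2)^+.$$

This is convex in $q_j\in[\ln2,2\ln2]$. Its endpoint values are $\ln2$ and $2\lambda$, and $\ln2\le2\lambda$ in this case. Hence $\Lambda\le n\lambda$.

*Case 2.* $1/4<\alpha<1/\sqrt2$. For $x\in[x_0,x_1]$, take $c=D+x$, which lies in $[\ln2,2\ln2]$. Fix an optimal assignment $f_x$, and write $s(x)=s(f_x)$ and $\sigma=s(x_0)$. Since $F$ is a maximum of finitely many linear functions,

$$F(D+x)=F(D+x_1)+\int_x^{x_1}s(t)\,dt.$$

The $\sigma$ blocks left empty by $f_{x_0}$ have price zero at $D+x_0$. By (6), their prices at $D+x$ are at most $x-x_0$. This is at most $D$ and less than $c$. So these blocks do not have two agents under $f_x$, and they add nothing to the first sum in (8). That sum is therefore at most $(n-\sigma-s(x))x$.

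For the second sum, use $q_j\le2\ln2$, $x_1\le D$ and (6):

$$2(q_j-D-\ln2)^+\le(q_j-2D)^+\le\big(q_j(D+x_1)-D-x_1\big)^+.$$

By (7), these terms total at most $F(D+x_1)$. As $2\ln2-c=\ell-x$, we obtain

$$\Lambda(x)\le(\ell-2x)s(x)+(n-\sigma)x-\int_x^{x_1}s(t)\,dt.$$

Now take $x=\xi$. By Lemma 1(a), the first term has expectation $\lambda\sigma+\int_{x_0}^{x_1}s\pi$. The integral in the last term has expectation $\int_{x_0}^{x_1}s\pi$. Lemma 1(b) now gives

$$\mathbb E[\Lambda(\xi)]\le\lambda\sigma+(n-\sigma)\lambda=n\lambda,$$

so some $x$ works. ∎

**Theorem 3.** *Let $1/4\le\alpha\le1$, $0<\eta<1$ and $\delta<\eta^2/(128n^4)$. Every $\delta$-small instance with $n$ additive agents and an independence system has a $(1-\eta)\alpha$-EF allocation $X$ with*

$$\mathrm{NSW}(X)\ge(1-\eta)\,\beta(\alpha)\,\mathrm{OPT}.$$

*Proof.* Apply Lemma 8 with the bundles of $A^*$ as blocks, so that $V_{ij}=v_i(A_j^*)$.

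Let $S$ be a most valuable independent set for agent $i$. The part of $S$ that $A^*$ leaves unallocated is worth at most $V_{ii}$ to her, by optimality. Hence $\max_jV_{ij}\ge v_i(S)/(n+1)$, and $u_i\ge v_i(S)/(8n^2)$. Every item is therefore worth at most $8n^2\delta u_i$ to her.

Round the plan independently for each item. An item of $A_j^*$ goes to agent $k$ with probability $y_k$ if $f(k)=j$, and it is discarded with the remaining probability. The resulting allocation $X$ is feasible.

Each $v_i(X_k)$ has mean at most $u_i/\alpha\le4u_i$, and thus variance at most $32n^2\delta u_i^2$. By Chebyshev's inequality, it deviates from its mean by more than $\eta u_i/2$ with probability at most $128n^2\delta/\eta^2<1/n^2$.

Some outcome therefore avoids all $n^2$ deviations. In that outcome, $v_i(X_i)\ge(1-\eta/2)u_i$ and $v_i(X_k)\le(1+\eta/2)u_i/\alpha$ for all $i,k$. Both claims follow. ∎

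In Theorem 1, the number of agents is fixed before $\delta$ is chosen. Its instances can thus be made to satisfy the hypothesis of Theorem 3, and $\beta$ is the exact trade-off in the small-item limit.

## 5 Conclusions and Future Directions

Under independence systems, the $1/4$-EF1 guarantee of Max-NSW can be improved only at a definite cost in welfare. Theorem 1 bounds this cost from below for every target ratio, already for identical binary valuations. The bound is exact for all additive instances when $\alpha\le3/10$, and for every $\alpha$ in the small-item limit.

With items of arbitrary value, we have not determined $\beta^*(\alpha)$ for $3/10<\alpha<1$. Lemma 7 shows that it must leave the curve $\beta$ somewhere in $(3/10,1/2]$. The exact trade-offs for matroids and for $p$-extendible systems also remain open.
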